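# APPROXIMATE STRUCTURE OF MATRICES THAT PRESERVE LOW TT AND QTT RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a matrix of order $N=n^l$ with $\|A\|_2\le1$. We assume only that $A$ maps vectors of low tensor train (TT) rank to vectors of low TT rank, and we determine its structure up to an error $\delta\sqrt N$ in the Frobenius norm. Suppose first that, for every $\rho$, rank $\rho$ is mapped to rank at most $r\rho^p$, with a fixed $p<2$. Then $A$ is approximated by $B+CJ$, where $J$ reverses the order of the digits and $B$, $C$ have TT ranks polynomial in $r$, $l$, and $1/\delta$. This is false for $p=2$, and it is false in the spectral norm. Suppose next only that rank $l^2$ is mapped to rank at most $R$. Then there exists an approximation of $A$ that can be stored, and applied to any vector of TT rank $\sigma$, at a cost of $n^2$ times a quasi-polynomial in $l$, $R$, $\sigma$, and $1/\delta$. Both results allow sufficiently small errors in the hypothesis.

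**Key words.** tensor train (TT), quantized tensor train (QTT), matrix-vector product, matrix product operator, linear preserver, skeleton decomposition

**AMS subject classifications.** 15A69, 15A86, 65F99

## 1. Introduction

Tensor methods replace very long vectors by low-rank representations and compute with those. They can succeed only if the linear operators involved take low-rank vectors to low-rank vectors. The usual way to ensure this is to represent the operator itself with low ranks, as Kazeev and Khoromskij [8] did for the discrete Laplace operator and its one-dimensional inverse.

The conclusion of [8] points out that the ranks of matrix-vector products often matter more than the ranks of the matrix, and that the two can behave very differently. Its main example is the Fourier matrix, whose ranks are full although many of its images have low ranks [3]. This example was later explained by Chen, Stoudenmire, and White [1]: after a reversal of the digits, the Fourier matrix is close to one of low ranks. In this paper we ask the converse question. What can be said about a matrix if one knows only that it preserves low rank?

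Let $n,l\ge2$ and $N=n^l$. We index the entries of $x\in\mathbb C^N$ by $l$ digits $u_i\in\{0,\dots,n-1\}$. The $j$th *unfolding* of $x$ is the matrix with row index $(u_1,\dots,u_j)$ and column index $(u_{j+1},\dots,u_l)$. The *TT rank* of $x$ is the largest rank of these $l-1$ matrices. It is at most $\rho$ exactly when

$$x_{u_1\dots u_l}=\sum_{\alpha_1,\dots,\alpha_{l-1}=1}^{\rho}U_1(u_1,\alpha_1)\,U_2(\alpha_1,u_2,\alpha_2)\cdots U_l(\alpha_{l-1},u_l) \tag{1.1}$$

for some *cores* $U_i$ [11]. The TT rank of a matrix is defined in the same way, with the $i$th row digit and the $i$th column digit treated as one index. The case $n=2$ is the QTT format [9, 10].

Let $J$ be the permutation matrix that reverses the digits. If $B$ and $C$ have TT rank at most $q$, then

$$B+CJ \tag{1.2}$$

multiplies the TT rank of a vector by at most $2q$. Our first result is a converse (Theorem 5.1 and Corollary 5.2). If $\|A\|_2\le1$ and $A$ maps every rank $\rho$ to rank at most $r\rho^p$, where $p<2$, then $A$ lies within $\delta\sqrt N$ in the Frobenius norm of a matrix (1.2) with

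$$q\le\left(400\,r\,l^3/\delta^2\right)^{16/(2-p)}.$$

In this approximate sense, digit reversal is the only way for a matrix of high rank to have subquadratic rank growth. The exponent $2$ is the exact threshold (Proposition 5.3).

Our second result needs no assumption on the rate of growth (Theorem 6.2). If $\|A\|_2\le1$ and $A$ maps rank $l^2$ to rank at most $R$, then some matrix within $\delta\sqrt N$ of $A$ can be applied, in the TT format, to any vector of rank $\sigma$ in

$$n^2\,(l\sigma)^{\mathcal O(\log l\,(\log l\,\log 2R+\log(1/\delta)))}$$

operations. If $n=2$ and $R$, $\sigma$, $1/\delta$ are polynomial in $\log N$, this is $\exp\mathcal O((\log\log N)^4)$. Thus the mere compressibility of the products implies that a fast approximate algorithm for them exists.

These are existence results: we do not claim that the approximations can be found quickly. The bound $\|A-\tilde A\|_F\le\delta\sqrt N$ means that the root mean square of $\|Ax-\tilde Ax\|$ is at most $\delta$ for every random vector with $\mathbb E\,xx^*=\mathrm{Id}/N$. It controls the relative Frobenius error for unitary and well-conditioned matrices, but says little when $\|A\|_F\ll\|A\|_2\sqrt N$.

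Invertible maps that preserve a set of low-rank tensors exactly have been classified in many cases; see [13, 5]. Such maps form a group, and that structure is lost once the ranks may grow. Closest to our question is the work of Stucchi, Cirac, Trivedi, and Styliaris [12, Appendix E]. They ask which unitaries preserve matrix product states. They note that unitaries of low TT rank are not the only ones, and show that they are the only ones if the property must persist when ancillas are adjoined. With ancillas one can apply $A\otimes\mathrm{Id}$ to the vectorized identity and obtain $A$ itself. No such test is available here.

The proofs use several ideas from elsewhere. For two factors, Zanardi [14] expressed the average entanglement created by a unitary through two of its unfoldings. The counting of Gaussian pairings in section 3 is standard for random tensor networks [7]. Section 6 starts from the skeleton identity $Y=YY^+Y$ [6]. Extracting a multilinear part from an identity of this kind has an algebraic counterpart in the theory of partition rank [2].

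## 2. Notation and the unfoldings of a matrix

*Unfoldings.* We write $[j]=\{1,\dots,j\}$. For $I,K\subset[l]$, let $\mathcal M(I,K)$ be the space of complex matrices whose rows are indexed by digits $y_I=(y_i)_{i\in I}$ and whose columns are indexed by digits $u_K$. In tensor products every digit keeps its position.

For $F\in\mathcal M(I,K)$, $I'\subset I$, and $S\subset K$, let $F_{I',S}$ be the rearrangement of $F$ whose row index is $(y_{I'},u_S)$ and whose column index consists of the remaining digits. Its columns are elements of $\mathcal M(I',S)$. Its rank is the least number of products $F'\otimes F''$, with $F'\in\mathcal M(I',S)$, that sum to $F$.

We abbreviate $F_{[j],S}$ to $F_{j,S}$. The TT rank of $A\in\mathcal M([l],[l])$ is then $\max_j\operatorname{rank}A_{j,[j]}$. In sums and in Frobenius inner products, a matrix having the shape of $F_{I',S}$ is understood to be rearranged back into $\mathcal M(I,K)$.

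*Boundaries.* For $S\subset K$, let $\partial S$ be the number of pairs of consecutive elements of $K$ of which exactly one lies in $S$. At most $2\binom{l-1}{b}$ sets have $\partial S=b$. Hence, for $t\ge l$ and integers $m\ge0$,

$$\sum_S t^{-\partial S}\le6,\qquad \sum_{\partial S>m}t^{-\partial S}\le\frac{4\,(l/t)^{m+1}}{(m+1)!},\qquad \#\{S:\partial S\le m\}\le2l^m. \tag{2.1}$$

*Standard facts.* We use the following three facts.

- (F1) Moving one digit between the row and column indices changes the rank by a factor of at most $n$.
- (F2) If $x$ has TT rank at most $\sigma$, its rearrangement with row index $u_S$ has rank at most $\sigma^{\partial S}$. This follows from (1.1).
- (F3) If for every $j$ the $j$th unfolding of a tensor is within $\varepsilon_j$ of rank $q$, then the tensor is within $(\sum_j\varepsilon_j^2)^{1/2}$ of TT rank $q$. All distances are in the Frobenius norm [11, Theorem 2.2].

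**Definition 2.1.** Let $\rho,R\ge1$ be integers and let $\varepsilon\ge0$. A matrix $F\in\mathcal M(I,K)$ is *$(\rho,R,\varepsilon)$-preserving* if, for every $x$ of TT rank at most $\rho$, every unfolding of $Fx$ is within $\varepsilon\|x\|$ of a matrix of rank at most $R$ in the Frobenius norm.

We work over $\mathbb C$. By separating real and imaginary parts, one sees that a real matrix that is $(2\rho,R,\varepsilon)$-preserving on real vectors is $(\rho,2R,\varepsilon)$-preserving.

**Lemma 2.2.** *For $F\in\mathcal M(I,K)$, $I'\subset I$, and $S\subset K$,*

$$\|F_{I',S}\|_2^2\le\|F\|_2^2\;n^{\min(|I'|,|S|)+\min(|I\setminus I'|,|K\setminus S|)}.$$

*In particular, if $A$ has order $N$ and $\|A\|_2\le1$, then $\|A_{j,S}\|_2^2\le N\,n^{-||S|-j|}$.*

*Proof.* The norm $\|F_{I',S}\|_2$ is the maximum of $|\langle F,F'\otimes F''\rangle|$ over $\|F'\|_F=\|F''\|_F=1$. This inner product is at most $\|F\|_2$ times the product of the nuclear norms of $F'$ and $F''$. Each nuclear norm is at most the square root of the smaller dimension of the factor. ∎

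**Lemma 2.3.** *Let $A$ have order $N$, let $j\le j'$, and let $S,S'\subset[l]$. For square matrices $V$, $V'$ of the appropriate orders,*

$$|\langle A_{j,S}V,\,A_{j',S'}V'\rangle|\le\|A_{j,S\cap S'}\|_2\,\|A\|_F\,\|V\|_F\,\|V'\|_F.$$

*Proof.* Divide the $2l$ digits into four groups. Let $p$ collect those that are row digits of both unfoldings, $q$ those of the first only, $q'$ those of the second only, and $t$ the rest. Let $z$ and $z'$ be the summation indices of the two matrix products. The inner product equals

$$\sum_{q,q',z,z'}\Big(\sum_p\overline{A_{j,S}(p,q;z)}\,A_{j',S'}(p,q';z')\Big)\Big(\sum_t\overline{V(z;q',t)}\,V'(z';q,t)\Big).$$

The first bracket runs through the entries of $A_{j,S\cap S'}^*A_{j,S\cap S'}$, so its Frobenius norm is at most $\|A_{j,S\cap S'}\|_2\|A\|_F$. The Frobenius norm of the second is at most $\|V\|_F\|V'\|_F$. The Cauchy–Schwarz inequality gives the claim. ∎

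The next lemma is a known consequence of column sampling [4].

**Lemma 2.4.** *For every matrix $C$ and integer $s\ge1$, there are at most $s$ nonzero columns of $C$ such that the orthogonal projector $\Pi$ onto their span satisfies $\|(\mathrm{Id}-\Pi)C\|_2\le s^{-1/4}\|C\|_F$.*

*Proof.* Assume $C\ne0$. Draw a column $c$ with probability $\|c\|^2/\|C\|_F^2$. The matrix $\|C\|_F^2\,cc^*/\|c\|^2$ has mean $CC^*$ and Frobenius norm $\|C\|_F^2$. Hence some average $W$ of $s$ such matrices satisfies $\|W-CC^*\|_F\le s^{-1/2}\|C\|_F^2$. For the columns drawn we have $(\mathrm{Id}-\Pi)W=0$, and so $\|(\mathrm{Id}-\Pi)C\|_2^2\le\|W-CC^*\|_2$. ∎

## 3. Gaussian tensor trains

Let $K\subset[l]$ have $k$ elements, which we call *sites* and renumber as $1,\dots,k$. Define

$$x_u=\rho^{-(k-1)/2}\sum_{\alpha_1,\dots,\alpha_{k-1}=1}^{\rho}\ \prod_{i=1}^k g^{(i)}_{a_i},\qquad a_i=(\alpha_{i-1},u_i,\alpha_i),\quad\alpha_0=\alpha_k=1, \tag{3.1}$$

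where the $g^{(i)}_a$ are independent standard complex Gaussian variables. If $K$ is empty, we set $x$ and the variables $Z$, $\zeta$, $\Xi$, $\xi$ below equal to $1$.

The vector $x$ has TT rank at most $\rho$, and its entries are orthonormal random variables. Consequently, for every matrix $F$ and every square-integrable random vector $f$,

$$\mathbb E\|x\|^2=n^{|K|},\qquad \mathbb E[(Fx)x^*]=F,\qquad\|\mathbb E[fx^*]\|_F^2\le\mathbb E\|f\|^2. \tag{3.2}$$

Below we omit the superscript $(i)$ and write $\mathbf 1_{ac}$ for the Kronecker symbol.

*Products of two entries.* When $x_u\bar x_w$ is written out by (3.1), each site contributes a factor

$$g_a\bar g_c=\mathbf 1_{ac}+(g_a\bar g_c-\mathbf 1_{ac}).$$

Let $Z_S(u,w)$ be the expression obtained by keeping the first summand at the sites in $S$ and the second at the other sites. Then

$$x_u\bar x_w=\sum_{S\subset K}Z_S(u,w),\qquad Z_S(u,w)=\mathbf 1_{u_Sw_S}\,\zeta_S(u_{K\setminus S},w_{K\setminus S}), \tag{3.3}$$

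where the second equality defines $\zeta_S$.

**Lemma 3.1.** *The random variables $\rho^{\partial S/2}\zeta_S(\cdot,\cdot)$, taken for all $S$ and all values of the arguments, are orthonormal.*

*Proof.* Consider $\mathbb E\,Z_S(u,w)\overline{Z_{S'}(u',w')}$. For fixed rank indices, the expectation factorizes over the sites. If $S\ne S'$, some site contributes a factor of mean zero.

If $S=S'$, a site in $S$ contributes $\mathbf 1_{ac}\mathbf 1_{a'c'}$ and any other site contributes $\mathbf 1_{aa'}\mathbf 1_{cc'}$. Two neighboring sites share four rank indices and a normalizing factor $\rho^{-2}$. Summation over these indices gives $\rho^2$ if the two sites pair them in the same way, and $\rho$ otherwise. The total factor is therefore $\rho^{-\partial S}$. The digit components of the Kronecker symbols give the orthogonality in the arguments. ∎

*Products of three entries.* In $x_ux_v\bar x_w$, each site contributes

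$$g_ag_b\bar g_c=\mathbf 1_{ac}\,g_b+\mathbf 1_{bc}\,g_a+H_{abc},$$

where this equality defines $H_{abc}$. Given a partition $K=S'\cup S''\cup T$, keep the first summand on $S'$, the second on $S''$, and the third on $T$. The resulting expression has the form

$$\Xi_{S',S''}(u,v,w)=\mathbf 1_{u_{S'}w_{S'}}\,\mathbf 1_{v_{S''}w_{S''}}\;\xi_{S',S''}(u_{K\setminus S'},v_{K\setminus S''},w_T). \tag{3.4}$$

We have $\mathbf 1_{bc}g_a+H_{abc}=g_b(g_a\bar g_c-\mathbf 1_{ac})$, and likewise with $a$ and $b$ exchanged. Therefore

$$\sum_{S''\subset K\setminus S'}\Xi_{S',S''}(u,v,w)=x_v\,Z_{S'}(u,w),\qquad\sum_{S'\subset K\setminus S''}\Xi_{S',S''}(u,v,w)=x_u\,Z_{S''}(v,w). \tag{3.5}$$

**Lemma 3.2.** *Let $\rho\ge l$ and fix the partition. The Gram matrix of the random variables $\xi_{S',S''}(\cdot,\cdot,\cdot)$ has spectral norm at most $6\rho^{-\partial S'-\partial S''}$.*

*Proof.* Consider $\mathbb E\,\Xi(u,v,w)\overline{\Xi(u',v',w')}$. By Wick's formula, sites in $S'$, $S''$, and $T$ contribute, respectively,

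$$\mathbf 1_{ac}\mathbf 1_{bb'}\mathbf 1_{c'a'},\qquad\mathbf 1_{aa'}\mathbf 1_{bc}\mathbf 1_{c'b'},\qquad\mathbf 1_{aa'}\mathbf 1_{bb'}\mathbf 1_{c'c}+\mathbf 1_{ab'}\mathbf 1_{ba'}\mathbf 1_{c'c}.$$

Each of these four products matches $(a,b,c')$ with a permutation of $(a',b',c)$. The third is the identity, and the other three are the three transpositions. Expand the product over the sites, and let $T'\subset T$ be the set of sites where the fourth matching is chosen.

Neighboring sites with permutations $\pi$ and $\pi'$ produce the factor $\rho^{\nu-3}$, where $\nu$ is the number of cycles of $\pi^{-1}\pi'$. This factor is $1$ for equal permutations, $\rho^{-1}$ for the identity and a transposition, and $\rho^{-2}$ for two different transpositions. The product of all these factors is $\rho^{-\partial S'-\partial S''-\partial T'}$.

The Gram matrix is therefore

$$\rho^{-\partial S'-\partial S''}\sum_{T'\subset T}\rho^{-\partial T'}X_{T'},$$

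where $X_{T'}$ is the permutation matrix that exchanges $u_{T'}$ and $v_{T'}$. It remains to apply (2.1). ∎

## 4. The structure of a rank-preserving matrix at one cut

Split an interval $I$ into consecutive intervals $I'$ and $I''$. For $\Phi\in\mathcal M(I,K)$, let $\Phi(u)$ be its $u$th column, reshaped into a matrix with row index $y_{I'}$ and column index $y_{I''}$.

Let $P$ be a random orthogonal projector of order $n^{|I''|}$ and rank at most $R$, which may depend on the Gaussian variables. Define

$$V_S(p,u_{K\setminus S};\,q,w_{K\setminus S})=\mathbb E\big[P_{pq}\,\zeta_S(u_{K\setminus S},w_{K\setminus S})\big].$$

By (3.3), for every $\Phi$,

$$\sum_u\Phi(u)\,\mathbb E[P\,Z_S(u,w)]=\big(\Phi_{I',S}V_S\big)(w). \tag{4.1}$$

By Lemma 3.1 and Bessel's inequality,

$$\sum_S\rho^{\partial S}\|V_S\|_F^2\le\mathbb E\|P\|_F^2\le R. \tag{4.2}$$

**Proposition 4.1.** *Let $A$ be a $(\rho,R,\varepsilon)$-preserving matrix of order $N$, with $\|A\|_2\le1$ and $\rho\ge l$. Let $m\ge0$ be an integer and put $\lambda=(\rho/l)^{m+1}$. Then for every $j\in[l-1]$,*

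$$A=\sum_{\partial S\le m}A_{j,S}W_{j,S}+E_j,\qquad\|E_j\|_F\le\big(\varepsilon+5\sqrt{R/\lambda}\,\big)\sqrt N, \tag{4.3}$$

*where $\sum_S\|W_{j,S}\|_F\le\sqrt{6R}$, $\operatorname{rank}W_{j,S}\le\lambda$, and $W_{j,S}=0$ unless $n^{||S|-j|}<\lambda$.*

*Proof.* Let $x$ be given by (3.1), and let $Y=\sum_uA(u)x_u$ be the $j$th unfolding of $Ax$. Choose measurably a projector $P$ of rank at most $R$ onto leading right singular vectors of $Y$, so that $\|Y-YP\|_F\le\varepsilon\|x\|$.

By (3.2), the matrix with columns $\mathbb E[YP\,\bar x_w]$ is within $\varepsilon\sqrt N$ of $A$. By (3.3) and (4.1), this matrix equals $\sum_SA_{j,S}V_S$. From (4.2), (2.1), and the Cauchy–Schwarz inequality we obtain

$$\sum_S\|V_S\|_F\le\sqrt{6R},\qquad\sum_{\partial S>m}\|V_S\|_F\le2\sqrt{R/\lambda}.$$

Since $\|A\|_F\le\sqrt N$, discarding the terms with $\partial S>m$ costs at most $2\sqrt{RN/\lambda}$.

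In each remaining term put $W_{j,S}=P_SV_S$, where $P_S$ projects onto the right singular vectors of $A_{j,S}$ with singular values greater than $\sqrt{N/\lambda}$. These replacements cost at most $\sqrt{6RN/\lambda}$ in total, and $2+\sqrt6<5$. The rank of $P_S$ is at most $\lambda$. By Lemma 2.2, $P_S=0$ unless $n^{||S|-j|}<\lambda$. ∎

A first consequence is that, in the mean square sense, a fractional exponent of rank growth can be rounded down.

**Corollary 4.2.** *Let $\|A\|_2\le1$, $r\ge1$, $p\ge0$, and $0<\delta\le1$. Suppose that, for every $\rho$, the matrix $A$ maps TT rank at most $\rho$ to TT rank at most $r\rho^p$. Then there is a number $c$, polynomial in $r$, $l$, and $1/\delta$ for fixed $p$, with the following property. For every $\sigma$ and every random vector $x$ of TT rank at most $\sigma$ with $\mathbb E\,xx^*=\mathrm{Id}/N$, the root mean square distance from $Ax$ to the vectors of TT rank at most $c\,\sigma^{\lfloor p\rfloor}$ is at most $\delta$.*

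*Proof.* Apply Proposition 4.1 with

$$m=\lfloor p\rfloor,\qquad\rho=\big\lceil(25\,r\,l^{m+2}/\delta^2)^{1/(m+1-p)}\big\rceil,\qquad R=\lfloor r\rho^p\rfloor,\qquad\varepsilon=0.$$

Then $\mathbb E\|E_jx\|^2=\|E_j\|_F^2/N\le\delta^2/l$. By (F2) and (2.1), the $j$th unfolding of $(A-E_j)x$ has rank at most $2l^m\lambda\sigma^m$. Now use (F3), with $c=2l^m\lambda$. ∎

## 5. The TT structure of matrices with subquadratic rank growth

For $m=1$, the sets in (4.3) are the initial and final segments of $[l]$. We show that the resulting division of $A$ into two parts hardly depends on the cut $j$.

**Theorem 5.1.** *Let $A$ be a $(\rho,R,\varepsilon)$-preserving matrix of order $N$, with $\|A\|_2\le1$ and $\rho\ge l$. Then there are matrices $B$ and $C$ of TT rank at most $(\rho/l)^{16}$ such that*

$$\|A-B-CJ\|_F\le4\sqrt l\,\Big(\varepsilon+\frac{5\,l\sqrt R}{\rho}\Big)\sqrt N.$$

*Proof.* Put $\lambda=(\rho/l)^2$ and $\gamma=\varepsilon+5\sqrt{R/\lambda}$. If $\lambda<25$, then $\gamma>1$ and we take $B=C=0$. So let $\lambda\ge25$.

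Let $w$ be the least integer with $n^w\ge\lambda^4$. Call a cut $j$ *inner* if $w\le j\le l-w$. At any other cut, every matrix has rank at most $n^{2(w-1)}<\lambda^8$. If there is no inner cut, we therefore take $B=A$ and $C=0$.

For each inner $j$, write (4.3) with $m=1$ as

$$A=D_j+G_j+E_j,\qquad\|E_j\|_F\le\gamma\sqrt N.$$

Here $D_j$ collects the terms with $S=[k]$, $0\le k\le l$, and $G_j$ collects the other terms, in which $S$ is a final segment. By (F1),

$$\operatorname{rank}(D_j)_{j,[j]}\le\sum_{k:\ n^{|k-j|}<\lambda}\lambda\,n^{|k-j|}\le4\lambda^2\le\lambda^8. \tag{5.1}$$

The same bound holds for $G_jJ$, because $J$ turns final segments into initial ones.

Next we show that the two parts are almost orthogonal, even at different cuts. Let $j\le j'$ be inner, and consider terms $A_{j,S}W$ and $A_{j',S'}W'$, where one of $S$, $S'$ is an initial segment and the other is a final segment. Put $a=||S|-j|+||S'|-j'|$. Since $|S\cap S'|=\max(0,|S|+|S'|-l)$, we have

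$$j-|S\cap S'|\ge\min(j,\ l-j'-a)\ge w-a.$$

Lemma 2.2 bounds the inner product of the two terms by $Nn^{-a/2}\|W\|_F\|W'\|_F$. Lemmas 2.3 and 2.2 together bound it by $Nn^{-(w-a)/2}\|W\|_F\|W'\|_F$. The geometric mean of these bounds is at most $(N/\lambda)\|W\|_F\|W'\|_F$. Summing over the terms, we obtain

$$|\langle D_j,G_{j'}\rangle|\le6RN/\lambda\qquad\text{for all inner }j,\ j'. \tag{5.2}$$

Fix an inner cut $i$. For every inner $j$ we have $(D_i-D_j)+(G_i-G_j)=E_j-E_i$. Hence, by (5.2),

$$\|D_i-D_j\|_F^2+\|G_i-G_j\|_F^2\le4\gamma^2N+48RN/\lambda\le6\gamma^2N.$$

In view of (5.1), we may apply (F3) to $D_i$ and to $G_iJ$. This gives $B$ and $C$ of TT rank at most $\lambda^8$ with

$$\|D_i-B\|_F^2+\|G_i-CJ\|_F^2\le6(l-1)\gamma^2N.$$

Therefore $\|A-B-CJ\|_F\le\big(1+\sqrt{12(l-1)}\big)\gamma\sqrt N\le4\sqrt l\,\gamma\sqrt N$. ∎

**Corollary 5.2.** *Let $\|A\|_2\le1$, $r\ge1$, $0\le p<2$, and $0<\delta\le1$. Suppose that, for every $\rho$, the matrix $A$ maps TT rank at most $\rho$ to TT rank at most $r\rho^p$. Then $\|A-B-CJ\|_F\le\delta\sqrt N$ for some $B$ and $C$ of TT rank at most $(400\,r\,l^3/\delta^2)^{16/(2-p)}$.*

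*Proof.* Apply Theorem 5.1 with $\rho=\lceil(400\,r\,l^3/\delta^2)^{1/(2-p)}\rceil$, $R=\lfloor r\rho^p\rfloor$, and $\varepsilon=0$. ∎

The next examples show what cannot be improved. The first is the transposition of a square array. The second is restriction to a coarser grid by injection, padded with zeros.

**Proposition 5.3.** *Let $B$ and $C$ have TT rank at most $q$, and let $k\ge1$.*

(a) *Let $l=4k$, and let $A$ exchange the first $2k$ digits with the last $2k$ digits. Then $A$ is unitary and maps TT rank $\rho$ to TT rank at most $\rho^2$, but*

$$\|A-B-CJ\|_F^2\ge\big(1-2q/\sqrt N\big)N.$$

(b) *Let $l\ge3k$. Let $(Ax)_{y_1\dots y_l}=x_{y_{k+1}\dots y_l\,0\dots0}$ if $y_1=\dots=y_k=0$, and let the other entries of $Ax$ vanish. Then $\|A\|_2=1$ and $A$ does not increase the TT rank. However, if $q\le n^k/4$, then*

$$\|A-B-CJ\|_2^2\ge\tfrac12\qquad\text{and}\qquad\|A-B-CJ\|_F^2\ge\tfrac12\,n^{-k}N.$$

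*Proof.* (a) The first $j$ output digits come from a set of input digits with at most two boundaries, so the rank bound follows from (F2).

Take $S=[k]\cup\{3k+1,\dots,4k\}$. The matrix $A$ is a tensor product of $l$ identity matrices of order $n$, each linking one row digit with one column digit. The unfolding $A_{k,S}$ separates $3k$ of these pairs, so it has $n^{3k}$ equal nonzero singular values. By (F1), $(B+CJ)_{k,S}$ has rank at most $2qn^k$. The Eckart–Young theorem gives the claim.

(b) Fixing digits and appending unit vectors do not increase the TT rank. For the lower bounds, restrict all matrices to the rows with $y_1=\dots=y_k=0$ and the columns with $u_{l-k+1}=\dots=u_l=0$. The restricted matrices have order $n^{l-k}$.

Take $S=\{k+1,\dots,l-k\}$. The restriction of $A_{2k,S}$ is a permutation matrix of order $n^{l-k}$. The set $S$ differs in $l-2k$ elements from $[2k]$, and also from $\{l-2k+1,\dots,l\}$. Hence $(B+CJ)_{2k,S}$ has rank at most $2qn^{l-2k}\le n^{l-k}/2$. The squared Frobenius error of the restriction is thus at least $n^{l-k}/2$, which implies both inequalities. ∎

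*Remark 5.4.* By (a), Corollary 5.2 fails for $p=2$. By (b) with $k=\lfloor l/3\rfloor$, it has no analogue in the spectral norm, and hence no exact analogue, even for $r=p=1$. Part (b) also shows that the ranks must be allowed to grow at least like $\delta^{-2}$.

## 6. Fast multiplication by a general rank-preserving matrix

In general, many sets $S$ occur in (4.3), and the decompositions at different cuts need not fit together. We therefore halve the output digits recursively. The difficulty is to keep the errors of the two halves from being amplified by inverses of small singular values. The following lemma bounds the amplification in terms of $R$ alone.

**Lemma 6.1.** *Let $F\in\mathcal M(I,K)$ be $(\rho,R,\varepsilon)$-preserving with $\rho\ge l$, and let $I$ be split into nonempty consecutive intervals $I'$ and $I''$. For every $S\subset K$, let $\Pi'_S$ and $\Pi''_S$ be the orthogonal projectors onto subspaces $\mathcal U'_S\subset\mathcal M(I',S)$ and $\mathcal U''_S\subset\mathcal M(I'',S)$. Suppose that $\omega>0$ and*

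$$\sum_S\rho^{-\partial S/2}\|(\mathrm{Id}-\Pi'_S)F_{I',S}\|_2\le\omega,\qquad\sum_S\rho^{-\partial S/2}\|(\mathrm{Id}-\Pi''_S)F_{I'',S}\|_2\le\omega. \tag{6.1}$$

*Then, in the Frobenius norm, $F$ is within $\varepsilon n^{|K|/2}+6\sqrt R\,\omega$ of the space*

$$\sum\ \mathcal U'_{S'}\otimes\mathcal U''_{S''}\otimes\mathcal M(\emptyset,T), \tag{6.2}$$

*where the sum runs over all partitions $K=S'\cup S''\cup T$.*

*Proof.* Let $Y=\sum_uF(u)x_u$, with $x$ from (3.1). Let $Y_*$ be the truncated singular value decomposition of $Y$ that keeps those of the $R$ largest singular values which exceed $\omega$, chosen measurably. Let $M$ be the pseudoinverse of $Y_*$. Then $MY$ and $YM$ are orthogonal projectors of rank at most $R$, and

$$YMY=Y_*,\qquad\|M\|_F\le\sqrt R/\omega,\qquad\|Y-Y_*\|_F\le\varepsilon\|x\|+\sqrt R\,\omega.$$

For families $\Phi=(\Phi^S)_{S\subset K}$ and $\Psi=(\Psi^S)_{S\subset K}$ in $\mathcal M(I,K)$, define $\mathcal B(\Phi,\Psi)\in\mathcal M(I,K)$ by

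$$\mathcal B(\Phi,\Psi)(w)=\sum_{S'\cap S''=\emptyset}\ \sum_{u,v}\Phi^{S'}(u)\;\mathbb E\big[M\,\Xi_{S',S''}(u,v,w)\big]\;\Psi^{S''}(v).$$

This map is bilinear. By (3.4), its term with indices $S'$, $S''$ is a rearrangement of

$$\big(\Phi^{S'}_{I',S'}\otimes\Psi^{S''}_{I'',S''}\otimes\mathrm{Id}_T\big)\,\mu_{S',S''}, \tag{6.3}$$

where the vector $\mu_{S',S''}$ consists of the numbers $\mathbb E[M_{pq}\,\xi_{S',S''}(\cdot,\cdot,\cdot)]$. Lemma 3.2 gives

$$\|\mu_{S',S''}\|\le\sqrt{6R}\;\rho^{-(\partial S'+\partial S'')/2}/\omega. \tag{6.4}$$

Now define the families by $\Phi^S_{I',S}=\Pi'_SF_{I',S}$ and $\Psi^S_{I'',S}=\Pi''_SF_{I'',S}$. By (6.3), $\mathcal B(\Phi,\Psi)$ lies in the space (6.2). Writing $F$ also for the constant family, we have

$$\mathcal B(\Phi,\Psi)=\mathcal B(F,F)+\mathcal B(\Phi-F,F)+\mathcal B(F,\Psi-F)+\mathcal B(\Phi-F,\Psi-F).$$

We estimate the four terms in turn.

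The first term has columns $\mathbb E[YMY\bar x_w]=\mathbb E[Y_*\bar x_w]$. By (3.2), it is within $\varepsilon n^{|K|/2}+\sqrt R\,\omega$ of $F$.

In the second term, the right factor does not depend on $S''$. We can therefore sum over $S''$ by (3.5), and then over $v$, to get

$$\mathcal B(\Phi-F,F)(w)=\sum_S\sum_u(\Phi^S-F)(u)\;\mathbb E\big[MY\,Z_S(u,w)\big].$$

The pseudoinverse now occurs only in the projector $MY$. By (4.1), (4.2), and (6.1), the norm of this term is at most $\sqrt R\,\omega$. The third term has the same bound, by the second identity in (3.5) and transposition.

By (6.3), (6.4), and (6.1), the fourth term has norm at most $(\sqrt{6R}/\omega)\,\omega^2$. Since $3+\sqrt6<6$, the lemma follows. ∎

**Theorem 6.2.** *Let $0<\delta\le1$, and put*

$$h=\lceil\log_2l\rceil,\qquad\eta=\delta\,(151\sqrt R)^{-h},\qquad m=\lceil\log_2(1/\eta)\rceil+2.$$

*Let $A$ be an $(l^2,R,\varepsilon)$-preserving matrix of order $N$, with $\|A\|_2\le1$ and $\varepsilon\le\eta^{h+1}$. Then there is a matrix $\tilde A$ with $\|A-\tilde A\|_F\le\delta\sqrt N$ that is described by $n^2l^{\mathcal O(hm)}$ numbers. Given this description and a representation* (1.1) *of rank $\sigma$ of any vector $x$, a TT representation of $\tilde Ax$ can be computed exactly in $n^2(l\sigma)^{\mathcal O(hm)}$ arithmetic operations. The implied constants are absolute.*

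*Proof.* Put $\beta=\eta^{h+1}$, $s=\lceil\eta^{-4}\rceil$, and $t=(2l^ms)^2$. Every interval $I$ with $|I|\ge2$ is split into halves $I'$ and $I''$ whose lengths differ by at most one.

*The representation.* We define *short* matrices in $\mathcal M(I,K)$ recursively. If $|I|=1$, a matrix is short if $n^{|K|}\le n\beta^{-2}$, and it is stored entrywise. If $|I|\ge2$, a matrix is short if it is a sum of at most $t$ terms

$$F'\otimes F''\otimes\varphi,\qquad F'\in\mathcal M(I',S'),\quad F''\in\mathcal M(I'',S''),\quad\varphi\in\mathcal M(\emptyset,T). \tag{6.5}$$

Here $F'$ and $F''$ are short, and $\varphi$ is stored entrywise. The partition $K=S'\cup S''\cup T$ may depend on the term, but it must satisfy $\partial S',\partial S''\le m$ and $n^{|T|}\le\beta^{-4h-2}$.

*The induction.* For $0\le d\le h$, call $F\in\mathcal M(I,K)$ *admissible at depth $d$* if it is $(l^2,R,\varepsilon)$-preserving, $\|F\|_2\le1$, and

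$$|I|\le2^{h-d},\qquad\|F\|_F\ge\eta^{d+1}n^{|K|/2},\qquad n^{|I|-|K|}\le\beta^{-2d}. \tag{6.6}$$

Since $\|F\|_F^2\le n^{|I|}$, an admissible matrix also satisfies

$$n^{|K|-|I|}\le\beta^{-2}. \tag{6.7}$$

Put $\omega_d=\eta\,(151\sqrt R)^{h-d}$, so that $\eta\le\omega_d\le\omega_0=\delta$. We claim that every $F$ admissible at depth $d$ is within $\omega_d\|F\|_F$ of a short matrix.

This claim gives $\tilde A$. Indeed, either $\|A\|_F<\eta\sqrt N$ and we take $\tilde A=0$, or $A$ is admissible at depth $0$.

We prove the claim by downward induction on $d$. If $|I|=1$, and in particular if $d=h$, then $F$ is short by (6.7). So let $|I|\ge2$. Then $d<h$ and $\eta^{d+2}\ge\beta$. Write $f=\|F\|_F$. We construct the spaces $\mathcal U'_S$ for Lemma 6.1; the spaces $\mathcal U''_S$ are constructed symmetrically.

If $\partial S>m$ or $\|F_{I',S}\|_2\le\eta f$, put $\mathcal U'_S=\{0\}$. For any other $S$, Lemma 2.2 gives $\beta^2n^{|K|}\le\eta^2f^2<n^{|S|+|I''|}$. Together with (6.6), this yields

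$$n^{|I'|-|S|}\le\beta^{-2(d+1)}. \tag{6.8}$$

For such an $S$, divide the columns of $F_{I',S}$ into $n^{|K|-|S|}$ blocks according to the value $z$ of the digits $u_{K\setminus S}$. Multiply each block on the right by a unitary matrix that makes its columns orthogonal, and call the resulting matrix $C$. For every projector $\Pi$ we have $\|(\mathrm{Id}-\Pi)C\|_2=\|(\mathrm{Id}-\Pi)F_{I',S}\|_2$.

Each column of $C$, regarded as an element of $\mathcal M(I',S)$, is a map

$$x\mapsto(\mathrm{Id}\otimes b^{\mathsf T})\,F\,(x\otimes e_z),$$

where $e_z$ is a coordinate vector and $b$ is a unit vector in the digits $y_{I''}$. This map has spectral norm at most $1$. It is also $(l^2,R,\varepsilon)$-preserving, because inserting $e_z$ does not change the TT rank, and contracting with $b$ increases neither the ranks nor the errors at the cuts of $I'$.

We modify $C$ in two ways.

1. Replace by zero every column of norm less than $\eta^{d+2}n^{|S|/2}$. The columns within a block are orthogonal, so the change in each block has spectral norm at most this threshold. The total change has spectral norm at most $\eta^{d+2}n^{|K|/2}\le\eta f$.
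2. By (6.8), all other columns are admissible at depth $d+1$. Replace them by their short approximations. This change has Frobenius norm at most $\omega_{d+1}f$.

The modified matrix has Frobenius norm at most $2f$. Let $\mathcal U'_S$ be the span of the columns, at most $s$ in number, that Lemma 2.4 selects from it. These columns are short, and

$$\|(\mathrm{Id}-\Pi'_S)F_{I',S}\|_2\le(\eta+\omega_{d+1}+2\eta)f\le4\omega_{d+1}f.$$

The last bound now holds for every $S$ with $\partial S\le m$. For the other sets, the left-hand side is at most $f$. Since $\rho^{1/2}=l$ and $4/(m+1)!\le2^{2-m}\le\eta$, the estimates (2.1) show that (6.1) holds with $\omega=25\,\omega_{d+1}f$. Also, $\varepsilon n^{|K|/2}\le\eta f$. Lemma 6.1 thus provides an element of (6.2) whose distance from $F$ is at most

$$\eta f+150\sqrt R\,\omega_{d+1}f\le\omega_df.$$

The spaces $\mathcal U'_S$ have at most $2l^ms$ short generators in all, and so do the spaces $\mathcal U''_S$. Hence this element is a sum of at most $t$ terms (6.5). In each term, (6.7), (6.8), and the counterpart of (6.8) for $I''$ give

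$$n^{|T|}=n^{|K|-|I|}\;n^{|I'|-|S'|}\;n^{|I''|-|S''|}\le\beta^{-4h-2}.$$

The element is therefore short, which proves the claim.

*The cost.* We have $t=l^{\mathcal O(m)}$ and $\beta^{-4h-2}=l^{\mathcal O(hm)}$. The recursive description of $\tilde A$ has at most $2(2t)^h$ nodes, which gives the storage bound.

Let $x$ be given by (1.1) with rank $\sigma$. A *piece of $x$ on $K$* is obtained as follows: multiply the cores over each maximal interval contained in $K$, fix the rank indices at the ends of these intervals, and take the tensor product. In particular, $x$ is a piece on $[l]$.

For a partition as in (6.5), at most $2m$ pairs $i,i+1\in K$ lie in different parts. By summing explicitly over the rank indices between them, we write a piece on $K$ as a sum of at most $\sigma^{2m}$ products $x'\otimes x''\otimes x'''$ of pieces on $S'$, $S''$, and $T$. The product of a short matrix with a piece is thus a sum of at most $t\sigma^{2m}$ vectors

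$$(\varphi x''')\;(F'x')\otimes(F''x'').$$

We compute $F'x'$ and $F''x''$ recursively, with at most $2(2t\sigma^{2m})^h$ calls in total. The scalars $\varphi x'''$, and the products with $|I|=1$, are computed entrywise in $n^2\sigma^2l^{\mathcal O(hm)}$ operations each.

Since $I'$ precedes $I''$, the tensor products are formed by concatenating cores. The sums are formed by arranging cores in blocks. All ranks that occur are at most $(t\sigma^{2m})^h$, and the bound on the number of operations follows. ∎

*Remark 6.3.* The condition on $\varepsilon$ holds trivially for exact ranks. It asks only that $\log(1/\varepsilon)$ be of order $\log l\,(\log l\,\log2R+\log(1/\delta))$. It can therefore also be met when the approximate ranks of the images grow polynomially in $l$ and $\log(1/\varepsilon)$.

## 7. Conclusion

We have described the matrices of bounded spectral norm that preserve low TT rank, up to a small error in the normalized Frobenius norm. If the rank growth is subquadratic, such a matrix is a low-rank TT matrix plus a low-rank TT matrix composed with digit reversal (Corollary 5.2). In this regime, the mechanism behind the Fourier example of [8] is the only one. With quadratic growth, other matrices appear (Proposition 5.3). They still admit a recursive representation of quasi-polynomial size and a multiplication algorithm of quasi-polynomial cost (Theorem 6.2).

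The exponents in our bounds are large, and we have not optimized them. We do not know whether the cost in Theorem 6.2 can be made polynomial when the rank growth is polynomial, or whether $\tilde A$ can be recovered efficiently from matrix-vector products. An exact classification also remains open. By Proposition 5.3(b), it would have to include shifts of the digits as well as their reversal.
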